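# How Often Must Mini-batches Be Rebuilt? Tight Rates for Conservative Training

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conservative mini-batch training solves a regularized subproblem on each batch. With batches of size $b$ drawn afresh, its error after $T$ steps is $\mathcal O(1/\sqrt{bT})$. Implementations, however, often cut the data into batches once and reuse them. We determine what this costs for convex Lipschitz losses. Over $k$ epochs, the best worst-case rate with one partition is slower by a factor of order $\min\{k,b\}^{1/4}$, and each additional random partition takes the square root of this factor. Hence about $\log_2\log\min\{k,b\}$ partitions are necessary and sufficient to recover the original rate. We also give the corresponding tight factor for smooth losses.

## 1. INTRODUCTION

Large mini-batches reduce the synchronization cost of stochastic optimization, but one gradient step makes poor use of a large batch. Li, Zhang, Chen and Smola [10] therefore proposed to minimize the batch loss plus a conservative penalty. They proved a rate of $\mathcal O(1/\sqrt{bT})$ under a condition on Bregman divergences. Wang, Wang and Srebro [16] later obtained this rate for all convex Lipschitz losses.

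Both proofs need a batch that is independent of the current parameter. The distributed implementation in [10, Algorithm 4] works differently: it partitions the data once and then samples from the stored batches. This is attractive when batches reside on disks or on separate machines, and [10, Section 2.1] treats pre-partitioning as a matter of exposition. Once a batch has been visited, however, the parameter can record which examples were grouped together.

This paper asks whether that dependence affects the rate, and how many times the batches must be rebuilt to remove its effect. One may regard each stored batch as a single loss and apply the theory of randomized proximal methods [3]. This gives $\mathcal O(1/\sqrt T)$, with no benefit from $b$. We show that the true rate lies between the two bounds:

- With one random partition, the error over $k$ epochs is $\mathcal O(\min\{k,b\}^{1/4}/\sqrt{bT})$. This improves the bound $1/\sqrt T$ by at least $b^{1/4}$.
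- With $R$ partitions and a suitable penalty schedule, the exponent $1/4$ becomes $2^{-(R+1)}$.
- These factors cannot be improved by other penalty schedules, rebuilding times or weighted averages of the iterates, or by averaging over more machines.
- A single partition chosen with full knowledge of the data has the same worst-case rate as a random one.

## 2. ALGORITHM

Let $\Omega$ be a closed convex subset of a Euclidean space. We seek

$$w_*\in\operatorname*{argmin}_{w\in\Omega}\phi(w),\qquad \phi(w)=\frac1n\sum_{i=1}^n\phi_i(w).\tag{1}$$

Throughout, $n=mb$ with $m\ge2$, and $\phi_I=|I|^{-1}\sum_{i\in I}\phi_i$. We write $\operatorname{avg}_j$ for the average over $j=1,\dots,m$.

### 2.1 Fresh Mini-Batches

The conservative update of [10] on a batch $I$ is

$$p_I(w)=\operatorname*{argmin}_{x\in\Omega}\Big[\phi_I(x)+\frac\gamma2\|x-w\|^2\Big].\tag{2}$$

We call $\eta=1/\gamma$ the step size. The map $p_I$ is nonexpansive. A point $p\in\Omega$ equals $p_I(w)$ exactly when there are subgradients $g_i\in\partial\phi_i(p)$, $i\in I$, whose mean $g_I$ satisfies

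$$\langle p-w+\eta g_I,\;x-p\rangle\ge0\quad\text{for all }x\in\Omega.\tag{3}$$

The benefit of a large batch comes from the following identity [10, Lemma 2]. If fixed vectors $y_1,\dots,y_n$ have mean $\bar y$, their mean $y_I$ over a uniformly random batch obeys

$$\mathbf E\|y_I-\bar y\|^2=\frac{n-b}{b(n-1)}\cdot\frac1n\sum_i\|y_i-\bar y\|^2.\tag{4}$$

### 2.2 Stored Mini-Batches

Algorithm 1 keeps a partition until it is told to rebuild it. The steps that share a partition form a *phase*.

> **Algorithm 1** Conservative training with stored batches
>
> **Input:** $w_0\in\Omega$, penalties $\gamma_1,\dots,\gamma_T>0$, rebuilding times (including $t=1$), weights $\omega_t\ge0$ with sum one
>
> 1. **for** $t=1,\dots,T$ **do**
> 2. &emsp;at a rebuilding time, draw a uniformly random partition $(I_1,\dots,I_m)$ into batches of size $b$
> 3. &emsp;draw a set $J_t$ of $d$ batch indices, containing each index with probability $d/m$
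> 4. &emsp;set $w_t=\frac1d\sum_{j\in J_t}p_{I_j}(w_{t-1})$, using the penalty $\gamma_t$
> 5. **end for**
> 6. **return** $\hat w=\sum_t\omega_tw_t$

All draws are independent. The case $d=1$ is the single node method, for which $T/m$ is the number of epochs. We abbreviate $p_j=p_{I_j}(w_{t-1})$. For every convex $f$, averaging over $J_t$ gives

$$\mathbf E_{J_t}f(w_t)\le\operatorname{avg}_jf(p_j).\tag{5}$$

### 2.3 Theoretical Analysis

ASSUMPTION 1. *Each $\phi_i$ is convex and finite on the whole space, and $\|w_0-w_*\|\le D$. For all $w,x\in\Omega$ and $g\in\partial\phi_i(w)$,*

$$\|g\|\le G,\qquad \phi_i(x)-\phi_i(w)-\langle g,x-w\rangle\le\frac L2\|x-w\|^2.$$

*We allow $L=\infty$, in which case no smoothness is required.*

Define

$$k=\max\{1,T/m\},\qquad \kappa=\min\{k,b\}.$$

THEOREM 1. *Under Assumption 1, run Algorithm 1 with one partition and a constant penalty $\gamma$. Then for every $x\in\Omega$,*

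$$\frac1T\sum_{t=1}^T\mathbf E[\phi(w_t)-\phi(x)]\le\frac{\gamma\|w_0-x\|^2}{2T}+\frac{16G^2}{\gamma b}\Big(1+\min\Big\{\sqrt\kappa,\frac{L\kappa}{\gamma b}\Big\}\Big).$$

Optimizing $\gamma$ gives an error of at most $8\kappa^{1/4}GD/\sqrt{bT}$ for the averaged iterate.

For smooth losses, the bound has the form familiar from fresh batches as soon as $\gamma\ge L\kappa/b$. The authors of [10] verify their condition for $\gamma\ge L$, and remark that a penalty of order $1/b$ suffices. With stored batches, our threshold moves from $L/b$ in the first epoch to $L$ after $b$ epochs.

Our main result treats all schedules. A *plan* consists of penalties, rebuilding times and output weights, fixed in advance with knowledge of $n,b,d,T,G,D,L$. Let $\mathcal E_R$ be the infimum, over plans with at most $R$ partitions, of the supremum of $\mathbf E\phi(\hat w)-\phi(w_*)$ over problems of any dimension that satisfy Assumption 1.

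THEOREM 2. *Let $T\ge m$ and $R\ge1$, and put*

$$\Lambda=\frac{LD\kappa}{G\sqrt{bT}},\qquad \rho_R=\max\Big\{1,\ \min\big\{\kappa^{1/2^{R+1}},\ \Lambda^{1/(2^{R+1}-1)}\big\}\Big\}.$$

*There is a universal constant $c_0>0$ such that, for every $d$,*

$$(c_0\rho_R-1)\frac{GD}{\sqrt{bT}}\ \le\ \mathcal E_R\ \le\ 21\rho_R\frac{GD}{\sqrt{bT}}.$$

Thus $\max\{\mathcal E_R,\,GD/\sqrt{bT}\}$ is of order $\rho_RGD/\sqrt{bT}$, uniformly in all parameters. For $L=\infty$, the fresh rate is attainable up to a constant if and only if

$$R\ge\log_2\log\kappa-\mathcal O(1).$$

Our proof gives $c_0=200^{-6}$, so the lower bound describes orders of growth only. For $R=1$ and $L=\infty$, Theorem 3 below gives the constant $1/40$ with no subtracted term.

Table 1 lists the first cases. With one partition, the error falls only like $k^{-1/4}$ during the first $b$ epochs. After that, a batch of size $b$ is worth a fresh batch of size $\sqrt b$.

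| batches | $1\le k\le b$ | $k\ge b$ |
|---|---|---|
| one partition | $n^{-1/2}k^{-1/4}$ | $b^{1/4}(nk)^{-1/2}$ |
| two partitions | $n^{-1/2}k^{-3/8}$ | $b^{1/8}(nk)^{-1/2}$ |
| fresh [16] | $(nk)^{-1/2}$ | $(nk)^{-1/2}$ |

Table 1: Rates after $k$ epochs for Lipschitz losses, in units of $GD$.

### 2.4 Proof of Theorem 1

We compare two runs whose partitions differ by one exchange. Given the partition $P$, choose distinct batch indices $r,s$ and examples $i\in I_r$, $i'\in I_s$, all uniformly. Let $P'$ be obtained by exchanging $i$ and $i'$. Run the algorithm on $P'$ with the same sets $J_t$, and mark its quantities by primes. In both runs, select the subgradients in (3) by one fixed rule.

The tuple $(P,r,s,i,i')$ is uniformly distributed. It therefore has the same law as each of

$$\text{(A)}\ (P',r,s,i',i),\qquad\text{(B)}\ (P,s,r,i',i),\qquad\text{(C)}\ (P',s,r,i,i').$$

Put $\Delta_t=w_t-w_t'$. At step $t$, let $\delta_j=p_j-p_j'$ and $e_j=\delta_j-\Delta_{t-1}$. With $g_i\in\partial\phi_i(p_r)$ taken from (3), define

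$$S_t=\mathbf E\langle g_i,p_r'-p_r\rangle,\qquad Y_t=\mathbf E\langle g_i,p_s-p_r\rangle,\qquad \varepsilon_t=(\mathbf E\|e_r\|^2)^{1/2}.$$

We need two lemmas. All lemmas are proved in the Appendix. The first implies that one step adds only a bounded amount to the *squared* distance between the runs. The second reduces the theorem to comparing an example's loss at the solutions of two batches.

LEMMA 1. *Let $q_t=4\eta S_t/b-\varepsilon_t^2$. Then*

$$Y_t\ge\frac1{2\eta}\mathbf E\|p_r-p_s\|^2,\qquad S_t+Y_t\le2G\varepsilon_t,\tag{6}$$

$$\mathbf E\|\delta_r\|^2\le\mathbf E\|\Delta_{t-1}\|^2+q_t,\qquad \mathbf E\|\Delta_t\|^2\le\mathbf E\|\Delta_{t-1}\|^2+\frac{2q_t}m.\tag{7}$$

LEMMA 2. *Let $\Gamma_t=\mathbf E[\phi_i(p_s)-\phi_i(p_r)]$. For every $x\in\Omega$,*

$$\sum_{t=1}^T\mathbf E[\phi(w_t)-\phi(x)]\le\frac\gamma2\|w_0-x\|^2+\Big(1-\frac1m\Big)\sum_{t=1}^T\Gamma_t.$$

PROOF OF THEOREM 1. Set $h=\eta G/b$, and let a bar denote an average over $t$. By (6), $Y_t\ge0$ and

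$$q_t\le8h\varepsilon_t-\varepsilon_t^2-\frac{4\eta}bY_t\le16h^2-\frac{4\eta}bY_t.\tag{8}$$

Since $\Delta_0=0$, the second part of (7) gives $\bar q\ge0$. The two bounds in (8) then yield $\bar\varepsilon\le8h$ and $\bar Y\le4Gh$. By (6),

$$\bar S\le16Gh,\qquad \frac1T\sum_t\mathbf E\|p_r-p_s\|^2\le8bh^2.$$

Using $q_t\le16h^2$ in (7), we also obtain

$$\frac1T\sum_t\mathbf E\|\delta_r\|^2\le16h^2\Big(1+\frac{T-1}m\Big)\le32kh^2.$$

Under Assumption 1, the error of linearizing $\phi_i$ over a distance $u$ is at most $\psi(u)=\min\{2Gu,Lu^2/2\}$. Symmetry (C) gives $\mathbf E\phi_i(p_s)=\mathbf E\phi_i(p_r')$. Linearizing at $p_r$ therefore gives two bounds:

$$\Gamma_t\le Y_t+\mathbf E\psi(\|p_r-p_s\|),\qquad \Gamma_t\le S_t+\mathbf E\psi(\|\delta_r\|).$$

Use the first if $b\le k$ and the second otherwise. Since $\psi(u)$ is increasing and concave in $u^2$,

$$\bar\Gamma\le16Gh+\psi\big(h\sqrt{32\kappa}\big)\le16Gh\Big(1+\min\Big\{\sqrt\kappa,\frac{Lh\kappa}G\Big\}\Big).$$

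Lemma 2 completes the proof. □

### 2.5 Proof of Theorem 2

Replacing $\phi_i(w)$ by $\phi_i(Dw)/(GD)$, we may assume $G=D=1$. Write $\rho=\rho_R$.

The upper bound uses the fact that each phase ends near a good point, even when its own objective value is poor. The next phase then has a shorter distance to travel and can use a much larger penalty.

LEMMA 3. *Consider a phase of $N$ steps with constant step size $\eta$, started at a fixed $w_0$. Let $x_0=w_0$, and let $x_t$ be obtained from $x_{t-1}$ by applying (2) to all $n$ examples. Then, for every $x\in\Omega$,*

$$\mathbf E\|w_N-x_N\|^2\le\frac{N\eta^2G^2}b,\qquad \phi(x_N)-\phi(x)\le\frac{\|w_0-x\|^2}{2\eta N}.$$

PROOF OF THE UPPER BOUND. First suppose $2^R\le T$. Give phase $\ell<R$ a length of $T_\ell=\lfloor2^{-\ell}T\rfloor$, and give phase $R$ the remaining steps. Then $T_\ell\ge2^{-\ell-1}T$ for all $\ell$. In phase $\ell$, use the step size $\tau_\ell/T_\ell$, where

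$$\tau_\ell=4^{-\ell-1}\rho^{1-2^\ell}\sqrt{bT}.$$

Return the uniform average over the last phase.

Conditionally on the past, apply Lemma 3 to phases $1,\dots,R-1$ and Theorem 1 to phase $R$. The comparison point $x$ is $w_*$ in the first phase. In each later phase, it is the point $x_N$ of the preceding phase. Summing gives

$$\mathbf E\phi(\hat w)-\phi(w_*)\le\frac1{2\tau_1}+\sum_{\ell<R}\frac{\tau_\ell^2}{2bT_\ell\tau_{\ell+1}}+16h\big(1+\min\{\sqrt\kappa,L\kappa h\}\big),$$

where $h=\tau_R/(bT_R)\le\rho^{1-2^R}/(4\sqrt{bT})$.

In units of $1/\sqrt{bT}$, the first term is $8\rho$ and the $\ell$-th summand is at most $2^{-\ell}\rho$. The definition of $\rho$ gives $\min\{\sqrt\kappa,\Lambda\rho^{1-2^R}\}\le\rho^{2^R}$, so the last term is at most $8\rho$. The total is at most $17\rho$.

If $2^R>T$, use only $R'=\lfloor\log_2T\rfloor$ partitions. Then $\kappa\le T/2<2^{R'}$, so $17\rho_{R'}\le17\cdot2^{1/4}<21$. □

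For the lower bound, set $B=200$ and $c_0=B^{-6}$. The claim is trivial unless $\rho\ge B^3$, which we now assume. In particular,

$$\rho^{2^R}\le\sqrt\kappa,\qquad \rho^{2^{R+1}-1}\le\Lambda,\qquad \sqrt b\ge B^{R+1}.\tag{9}$$

Fix a plan, adding empty phases if it has fewer than $R$, and put $\eta_t=1/\gamma_t$. We measure the work done in phase $\ell$ up to time $t$ against a decreasing sequence of scales $\theta_1,\dots,\theta_{R+1}$:

$$\theta_\ell=B^{3\ell}\rho^{1-2^\ell}\frac{\sqrt{bT}}m,\qquad M_\ell(t)=\min\Big\{1,\ \frac1m\sum_{t'\le t,\ t'\text{ in phase }\ell}\min\{1,\eta_{t'}/\theta_\ell\}\Big\}.$$

The hard problem for phase $\ell$ has one shared coordinate $z$ and one coordinate $u_i$ per example. Choose $a_i\in\{-\frac12,0,\frac12\}$ with sum zero and at most one zero entry. Put

$$K=B^{\ell+1}k,\qquad c=\frac K{\theta_{\ell+1}},\qquad v=\frac{\theta_\ell}{K\sqrt b},\qquad V_i=\sqrt{b/K}\,u_i,$$

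and define

$$\phi_i(z,u)=\frac c2(z-V_i)^2-a_iz,\qquad \Omega=\{|z|\le v,\ |V_i|\le v\text{ for all }i\}.\tag{10}$$

The run starts at the minimizer $w_0=0$. Each batch pushes its own coordinates in the direction of its mean label $a_I$. The next lemma compares this effect with what later phases can erase.

LEMMA 4. *Let $I_1,\dots,I_m$ be the batches of phase $\ell$. Put $\xi_j=\sqrt b\,a_{I_j}$, and let $V_{I_j}(t)$ be the mean of $V_i$ over $I_j$ at time $t$. On problem (10), $\mathbf E\xi_j^2\le1/4$, and for every $t\le T$,*

$$\frac1v\,\mathbf E\big[\xi_jV_{I_j}(t)\big]\ge\frac{M_\ell(t)}{44}-\sum_{\ell'>\ell}M_{\ell'}(t)-\frac kK-\frac1{2\sqrt b}.$$

PROOF OF THE LOWER BOUND. Put $A_\ell=\sum_t\omega_tM_\ell(t)$.

*Case 1: $A_\ell<B^{-\ell}$ for all $\ell$.* Here the plan moves too little. Take $\phi_i(u)=\frac{c'}2u_i^2$ on $[0,n^{-1/2}]^n$, start at $u_i=n^{-1/2}$, and set

$$c'=\frac b{\theta_1}=\frac{n\rho}{B^3\sqrt{bT}}.$$

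By (9), gradients have norm at most $\rho/(B^3\sqrt k)\le1$, and $c'\le\Lambda\sqrt{bT}/\kappa=L$.

A solve on the batch containing $i$ reduces $u_i$ by the fraction $\eta_t/(\eta_t+\theta_1)$. This is at most $\min\{1,\eta_t/\theta_\ell\}$ for every $\ell$. The solve has expected weight $1/m$ in $w_t$, and $u_i$ stays nonnegative. Hence $\sqrt n\,\mathbf Eu_i(t)\ge1-\sum_\ell M_\ell(t)$. Jensen's inequality gives

$$\mathbf E\phi(\hat w)\ge\frac{c'}{2n}\Big(1-\frac1{199}\Big)^2\ge\frac{c_0\rho}{\sqrt{bT}}.$$

*Case 2: some $A_\ell\ge B^{-\ell}$.* Take the largest such $\ell$ and use problem (10). By (9), its gradients on $\Omega$ have norm at most

$$\frac12+2cv\sqrt{1+b/K}\le\frac12+2B^{-3}\rho^{2^\ell}\sqrt{2/\kappa}\le1.$$

Since $k+b\le2kb/\kappa$, its smoothness constant is

$$\frac{K+b}{\theta_{\ell+1}}\le2B^{-2\ell-2}\rho^{2^{\ell+1}-1}\frac{\sqrt{bT}}\kappa\le L.$$

Thus Assumption 1 holds. Averaging Lemma 4 with the weights $\omega_t$ yields

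$$X:=\frac1v\,\mathbf E\operatorname{avg}_j\xi_j\hat V_{I_j}\ge B^{-\ell}\Big(\frac1{44}-\frac1{199}-\frac1{200}-\frac1{400}\Big)\ge B^{-\ell-1}.$$

Because $\sum_j\xi_j=0$, we may replace $\hat V_{I_j}$ by $\hat V_{I_j}-\hat z$ in $X$. The Cauchy–Schwarz inequality then gives

$$\mathbf E\phi(\hat w)=\frac c{2n}\sum_i\mathbf E(\hat z-\hat V_i)^2\ge2cv^2X^2.$$

Finally, $cv^2=B^{2\ell-4}\rho/\sqrt{bT}$, so the right side is at least $2c_0\rho/\sqrt{bT}$. In both cases $\phi(w_*)=0$. □

## 3. PRACTICAL CONSIDERATIONS

Rebuilding batches moves data, so one might prefer to spend that effort on finding one good partition. We consider this option first, and then turn to implementation.

### 3.1 Choosing the Partition from the Data

Problem (10) becomes easy if the labels are balanced within each batch. In higher dimension, no balanced partition need exist.

THEOREM 3. *For $T\ge m$, there is an unconstrained problem satisfying Assumption 1 with $L=\infty$ and having the following property. For every fixed partition into batches of size $b$, all penalties $\gamma_t$, all weights $\omega_t$ and every $d$,*

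$$\mathbf E\phi(\hat w)-\phi(w_*)\ge\frac{\kappa^{1/4}GD}{40\sqrt{bT}}.$$

The proof is in the Appendix. Together with Theorem 1, it shows that a random partition is optimal in the worst case up to a universal constant.

### 3.2 Inexact Solves and Model Averaging

Suppose each subproblem solver returns a feasible point within distance $\epsilon$ of (2). By nonexpansiveness, the $t$-th iterate is within $t\epsilon$ of the exact run. Our upper bounds therefore increase by at most $GT\epsilon$.

Algorithm 4 of [10] divides each stored batch among $d$ machines and averages their solutions. If this division is random and also stored, it is an instance of Algorithm 1, with $b$ equal to the number of examples *per machine*. The case $d=m$ is FedProx [11] with exact solves on randomly split data. Our bounds do not depend on $d$. Thus, at fixed $n$, $b$ and $T$, averaging more local solutions per step does not remove the factor $\rho_R$.

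## 4. RELATED WORK AND DISCUSSION

The closest works are [10, 16]. Their guarantees, like the mini-batch speedups in [2, 18], use fresh samples. Pathak and Wainwright [12] showed that fixed points of FedProx need not minimize the original objective. Our results quantify this effect in finite time when the local objectives differ only through a random split.

The comparison of neighboring runs comes from algorithmic stability [4]. It was applied to (2) in [16], and exchanges of examples were used to study random orders in [14]. The usual multi-pass stability bound grows linearly in the number of epochs [6]. In Lemma 1, the exchanged examples remain in the objective, and the resulting cancellation gives growth of order $\sqrt k$. Our increasing penalties are related to recursive regularization [1, 5], where the coefficients grow geometrically.

Tu et al. [15] separated fixed partitions from fresh blocks of coordinates for Gauss–Seidel on linear systems. Work on shuffled gradient methods [9, 13, 19] studies the order in which examples are visited. In particular, the lower bounds of [9] store information about that order in the iterate. Here visits are independent and only the grouping is reused. Jin et al. [8] reuse samples in variance reduction by combining full gradients, accurate solves and added noise.

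Our results concern the training objective (1), mainly at accuracies finer than $GD/\sqrt n$. They are worst-case statements, and we report no experiments. The lower bounds apply to Algorithm 1 with a plan fixed in advance. They do not restrict accelerated or variance-reduced methods [17]. Cyclic visits and penalties adapted to the observed losses remain open.

**Conclusion.** Storing the batches changes the convergence rate of conservative training, by a factor of order $\min\{k,b\}^{1/4}$ for Lipschitz losses. Neither tuning the penalties nor choosing the partition removes this loss. Rebuilding the batches $\mathcal O(\log\log b)$ times does, however long the run.

## APPENDIX

PROOF OF LEMMA 1. The unprimed run does not depend on the choice of $i\in I_r$. Hence (3) gives

$$\eta Y_t=\eta\,\mathbf E\langle g_{I_r},p_s-p_r\rangle\ge\mathbf E\langle w_{t-1}-p_r,\,p_s-p_r\rangle=\tfrac12\mathbf E\|p_r-p_s\|^2.$$

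The last equality follows by averaging with the expression in which $r$ and $s$ are interchanged.

By convexity and symmetry (C),

$$\mathbf E\langle g_i,p_s'-p_r\rangle\le\mathbf E[\phi_i(p_s')-\phi_i(p_r)]=0.$$

Take the inner product of $g_i$ with the identity

$$(p_r'-p_r)+(p_s-p_r)=(p_s'-p_r)+(e_s-e_r).$$

Symmetry (B) gives $\mathbf E\|e_s\|^2=\varepsilon_t^2$. Therefore $S_t+Y_t\le2G\varepsilon_t$, which completes (6).

Next, add (3) for $p_j$ at $x=p_j'$ to (3) for $p_j'$ at $x=p_j$. This gives

$$\langle e_j,\delta_j\rangle\le-\eta\langle g_{I_j}-g'_{I_j'},\,\delta_j\rangle.$$

By monotonicity of subgradients, examples common to $I_j$ and $I_j'$ make a nonpositive contribution to the right side. Thus $\langle e_j,\delta_j\rangle\le0$ for $j\notin\{r,s\}$, while

$$\langle e_r,\delta_r\rangle\le\frac\eta b\big(\langle g_i,p_r'-p_r\rangle+\langle g'_{i'},p_r-p_r'\rangle\big).$$

By (A), both inner products on the right have expectation $S_t$. The identity

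$$\|\delta_j\|^2=\|\Delta_{t-1}\|^2-\|e_j\|^2+2\langle e_j,\delta_j\rangle$$

now gives the first part of (7). By (B), the same bound holds for $\delta_s$. For all other $j$ we have $\|\delta_j\|\le\|\Delta_{t-1}\|$. The second part follows because $\mathbf E\|\Delta_t\|^2\le\mathbf E\operatorname{avg}_j\|\delta_j\|^2$, as in (5). □

PROOF OF LEMMA 2. Convexity and (3) imply

$$\phi_{I_j}(p_j)-\phi_{I_j}(x)\le\frac\gamma2\big(\|w_{t-1}-x\|^2-\|p_j-x\|^2\big).\tag{11}$$

Separating the examples inside and outside each batch gives

$$\mathbf E\operatorname{avg}_j\phi(p_j)=\mathbf E\operatorname{avg}_j\phi_{I_j}(p_j)+(1-1/m)\Gamma_t.$$

Average (11) over $j$, apply (5) to $\phi$ and to $\|\cdot-x\|^2$, and sum over $t$. □

PROOF OF LEMMA 3. Let $g_1,\dots,g_n$ be subgradients certifying (3) for $x_t$, with mean $\bar g$. They do not depend on the partition. Put $\zeta_j=g_{I_j}-\bar g$. Condition (3) shows that $x_t=p_{I_j}(x_{t-1}+\eta\zeta_j)$. Nonexpansiveness and $\sum_j\zeta_j=0$ give

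$$\operatorname{avg}_j\|p_j-x_t\|^2\le\|w_{t-1}-x_{t-1}\|^2+\eta^2\operatorname{avg}_j\|\zeta_j\|^2.$$

The first claim follows from (4) and (5). For the second, sum the version of (11) for the full data set, and use that $\phi(x_t)$ is nonincreasing. □

PROOF OF LEMMA 4. *Moments.* The law of $\xi_j$ is symmetric, and (4) gives $1/8\le\mathbf E\xi_j^2\le1/4$. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement [7, Theorem 4]. Hence $\mathbf E\xi_j^4\le3/16$. Since $|\xi|\min\{1,|\xi|\}\ge\xi^2-\frac4{27}\xi^4$,

$$\mathbf E\big[|\xi_j|\min\{1,|\xi_j|\}\big]\ge\frac18-\frac1{36}\ge\frac1{11}.\tag{12}$$

*Before phase $\ell$.* The state is independent of this phase's partition. Let $\pi\in[0,1]$ be any function of $|\xi_j|$, so that $\xi_j\pi$ has mean zero. Subtracting the mean of all the $V_i$, and applying Cauchy–Schwarz and (4), gives

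$$\big|\mathbf E[\xi_j\pi V_{I_j}(t)]\big|\le\frac v{2\sqrt b}.\tag{13}$$

Taking $\pi=1$ proves the claim at these times.

*During phase $\ell$.* Mark the solution on a batch $I$ by a plus sign. Coordinates $V_i$ outside $I$ are unchanged. For $i\in I$, minimizing over $u_i$ gives

$$V_i^+-V_i=\frac{\eta_tc}K(z^+-V_i^+)=\lambda_t(z^+-V_i),\qquad \lambda_t=\frac{\eta_t}{\eta_t+\theta_{\ell+1}}.\tag{14}$$

This value is feasible because it lies between $V_i$ and $z^+$.

Take $I=I_j$ and suppose $\xi_j\ge0$; the other sign is symmetric. If $z^+=v$, then $V_I^+-V_I=\lambda_t(v-V_I)$. If $z^+<v$, the derivative of the subproblem in $z$ is nonnegative, so

$$K(V_I^+-V_I)=\eta_tc(z^+-V_I^+)\ge\eta_ta_I-2v.$$

Put $f_t=\frac12\min\{1,|\xi_j|\}\min\{1,\eta_t/\theta_\ell\}$. We have $\lambda_t\ge f_t$ and $\eta_ta_I/K=v\xi_j\eta_t/\theta_\ell\ge2vf_t$. In both cases, therefore,

$$V_I^+-V_I\ge f_t(v-V_I)-2v/K.$$

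This solve has expected weight $1/m$. Let $t_0$ be the last time before the phase, and let $\pi=\prod_{t_0<t'\le t}(1-f_{t'}/m)$. Iterate the inequality conditionally on the partition and on $w_{t_0}$, and then multiply by $|\xi_j|$. This yields

$$\mathbf E[\xi_jV_I(t)]\ge v\,\mathbf E[|\xi_j|(1-\pi)]+\mathbf E[\xi_j\pi V_I(t_0)]-\frac{2vk}K\mathbf E|\xi_j|.$$

Since $1-e^{-y}\ge y/2$ on $[0,1]$, we have $1-\pi\ge\frac14\min\{1,|\xi_j|\}M_\ell(t)$. The claim follows from (12), (13) and $\mathbf E|\xi_j|\le1/2$.

*After phase $\ell$.* Condition on all partitions. By (14), step $t'$ changes each $V_i$ by at most $2v\lambda_{t'}/m$ in expected absolute value. The total change never exceeds $2v$. For $\ell'>\ell$ we have $\lambda_{t'}\le\min\{1,\eta_{t'}/\theta_{\ell'}\}$. Thus the expected absolute change since the end of phase $\ell$ is at most $2v\sum_{\ell'>\ell}M_{\ell'}(t)$. Multiplying by $|\xi_j|$ and taking expectations gives the remaining term. □

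PROOF OF THEOREM 3. Take $G=D=1$, and set

$$\sigma=\frac1{20\sqrt b},\qquad K=20k,\qquad c=\frac12\sqrt{\kappa/b}\ge10\sigma,\qquad \beta=\sqrt{\frac{c\sigma}{40T}}=\frac{\kappa^{1/4}}{40\sqrt{bT}}.$$

Let $\mathbf e_i$ be the standard basis of $\mathbb R^n$, and put $a_i=(\mathbf e_i-\mathbf 1/n)/(20\sqrt{1-1/m})$. These vectors sum to zero, and *every* batch has $\|a_I\|=\sigma$. For $z,u_1,\dots,u_n\in\mathbb R^n$ and $y\in\mathbb R$, define

$$\phi_i(z,u,y)=c\big\|z-\sqrt{b/K}\,u_i\big\|-\langle a_i,z\rangle+\beta|1-y|.$$

The three terms have Lipschitz constants at most $0.52$, $0.08$ and $0.03$. The minimum of $\phi$ is zero and is attained at $(0,0,1)$. Start at the origin.

By symmetry, the vectors $\sqrt{b/K}\,u_i$ with $i\in I_j$ always share a value $V_j$. Let $\mu=K/(K+1)$, and let $\Pi$ be the projection onto the ball of radius $\eta_tc$ about zero. The solution on batch $j$ is

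$$z^+=z+\eta_ta_{I_j}-Q_j,\qquad V_j^+=V_j+Q_j/K,\qquad Q_j=\Pi\big(\mu(z+\eta_ta_{I_j}-V_j)\big).$$

Indeed, $z^+-V_j^+$ is normal to the ball at $Q_j$, which is the optimality condition.

Define

$$\tau_t=\sum_{t'\le t}\eta_{t'},\qquad \nu_t=\max_{t'\le t}\mathbf E\operatorname{avg}_j\|V_j(t')\|.$$

Let $Z_t$ be the sum of $\mathbf E\|\Pi(\mu z)\|$ over the first $t$ steps, with $z$ taken before each step. The map $x\mapsto x-\Pi(\mu x)$ is nonexpansive, and its value has norm $\|x\|-\|\Pi(\mu x)\|$. Consequently,

$$\|z^+\|\le\|z\|-\|\Pi(\mu z)\|+\eta_t\sigma+2\|V_j\|,\qquad \|Q_j\|\le\|\Pi(\mu z)\|+\eta_t\sigma+\|V_j\|.$$

Taking expectations and summing, with $mK=20T$, gives

$$Z_t\le\sigma\tau_t+2T\nu_t,\qquad 20T\nu_t\le Z_t+\sigma\tau_t+T\nu_t.$$

Hence $T\nu_t\le\sigma\tau_t/8$ and $Z_t\le5\sigma\tau_t/4$.

Now consider $\operatorname{avg}_j\langle\Pi(\mu(z+\eta_ta_{I_j})),a_{I_j}\rangle$. It is nonnegative, since $\Pi$ is monotone and $\sum_ja_{I_j}=0$. If $\mu\|z\|\le9\eta_t\sigma$, the projection is inactive and this average equals $\mu\eta_t\sigma^2$. Otherwise $\|\Pi(\mu z)\|\ge9\eta_t\sigma$. In either case, nonexpansiveness of $\Pi$ gives

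$$\sigma^{-1}\operatorname{avg}_j\langle Q_j,a_{I_j}\rangle\ge\mu\eta_t\sigma-\tfrac19\|\Pi(\mu z)\|-\operatorname{avg}_j\|V_j\|.$$

Summing once more,

$$\sigma^{-1}\,\mathbf E\operatorname{avg}_j\langle V_j(t),a_{I_j}\rangle\ge\frac{\sigma\tau_t}{20T}\Big(\frac{20}{21}-\frac5{36}-\frac18\Big)\ge\frac{\sigma\tau_t}{40T}.$$

Finally, $y_t\le\beta\tau_t$, and $\operatorname{avg}_j\|\hat z-\hat V_j\|\ge\sigma^{-1}\operatorname{avg}_j\langle\hat V_j,a_{I_j}\rangle$. With $\tau=\sum_t\omega_t\tau_t$, we conclude that

$$\mathbf E\phi(\hat w)\ge\frac{c\sigma\tau}{40T}+\beta(1-\beta\tau)=\beta.\qquad□$$
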